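\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Chat}{\widehat{\mathcal{C}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rej}{\operatorname{rej}}

\title{A short proof of the memorization transition\\ in thresholded Dense Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strongly thresholded Dense Associative Memory with $m$-body couplings, trained on $P$ random codewords of length $n$, first memorizes and then generalizes. For $m\ge3$, Lucas and Krotov proved that it stores only linear combinations of its training data while $P<(\frac{m(m-1)}{2m-1}-\epsilon)\log_2 n$. We give a short, self-contained proof of this theorem, valid for every binary linear code of positive rate. It uses pairwise independence, a union bound, and Parseval's identity. Replacing the union bound by a dimension count extends the theorem to $P<(m-1-\epsilon)\log_2 n$. This proves their conjecture that the transition occurs at $(m-1)\log_2 n$ samples.
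\end{abstract}

\tableofcontents

\section{Introduction}
A model trained on a few examples tends to store them, while a model trained on many may find the rule that produced them. There are few settings in which the change from one behavior to the other can be located rigorously. Lucas and Krotov \cite{LK} recently supplied one: a Dense Associative Memory (DenseAM) \cite{KH} whose weak couplings are set to zero, trained on random codewords of a low-density parity-check (LDPC) code.

At high threshold, this learner keeps each parity-check of weight $m,m-2,\ldots$ until an example contradicts it. A union bound shows that $(m+\epsilon)\log_2 n$ examples remove every false check. The hard half of the transition is memorization: with fewer examples, the false checks exclude every word that is not a combination of the training data. This is Theorem B.5 of \cite{LK}. Its proof there adds one pattern at a time, and links pairs of newly violated checks through a gadget of $2m$ surviving checks on $m^2+m$ bits. Showing that the gadgets exist takes a cut estimate in a bipartite graph, a rank bound for overlapping gadgets, a random thinning, and Suen's correlation inequality.

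Here we prove the theorem without gadgets, correlation inequalities, or induction on the patterns. We show that each stored word comes from a short list of Boolean functions, and that the surviving checks act as a linearity test on this list. One further lemma carries the same proof up to the transition point conjectured in \cite{LK}. That paper also treats the unthresholded model and latent variables; those are separate results, which we do not revisit.

Our ingredients have a long history. The learner is Valiant's \cite{Valiant}, and the logarithmic sample cost of recovering an LDPC code was studied by Cluzeau and Tillich \cite{CT}. The linearity test is due to Blum, Luby and Rubinfeld \cite{BLR}, and its Fourier analysis, which we reproduce, to Bellare et al.\ \cite{BCHKS}. Kaufman and Sudan \cite{KS} showed that random linear codes of logarithmic dimension can be tested by checks of some constant weight; in our problem the weight is prescribed. Kopparty and Saraf \cite{KoS} recast such tests as linearity tests on a subset of a vector space, a viewpoint we adopt. Our union bound is the Occam's razor argument of learning theory \cite{BEHW}.

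The closest result outside coding theory is the theorem of Conlon and Gowers \cite{CG}, improving on Fiz Pontiveros \cite{FP}, that Freiman homomorphisms on sparse random sets are affine. It is essentially the case $m=4$ of the sharp transition. Like them, we first prove that a function is affine at most points and then remove the exceptions. Their first step uses a transference principle, which we do not need.

\section{Basics of thresholded memories}\label{sec:basics}
Fix $m\ge3$. Given patterns $b^1,\ldots,b^P\in\F^n$, write $\xi_i^\mu=(-1)^{b_i^\mu}$. The DenseAM with threshold $0\le a<1$ assigns to a state $x\in\F^n$, with spins $\sigma_i=(-1)^{x_i}$, the energy
\begin{equation}
\widehat E=-\sum_{i_1,\ldots,i_m}\phi_a(T_{i_1\cdots i_m})\,\sigma_{i_1}\cdots\sigma_{i_m},
\qquad
T_{i_1\cdots i_m}:=\frac1P\sum_{\mu=1}^P\xi^\mu_{i_1}\cdots\xi^\mu_{i_m},
\end{equation}
where $\phi_a(T):=\operatorname{sign}(T)\max(0,|T|-a)/(1-a)$. Repeated indices cancel in pairs. Each term therefore measures a parity $x_I:=\sum_{i\in I}x_i$ on a set $I$ of size $m,m-2,\ldots$. We call such sets \emph{checks}.

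As $a\to1$, only the couplings with $|T|=1$ remain. Thus a check $I$ \emph{survives} when $b^\mu_I$ is the same for all $\mu$. The pattern $b^1$ minimizes every surviving term, so the ground states form the coset $b^1+\Chat$, where
\begin{equation}
\Chat:=\{x\in\F^n: x_I=0\text{ for every surviving }I\},\qquad \widehat k:=\dim\Chat .
\end{equation}
The \emph{learned code} $\Chat$ always contains the differences $b^\mu+b^1$. When $m$ is even it also contains the all-ones word $\mathbf 1$. We call the span of these forced words the \emph{memorized code} $\M$. Pure memorization means $\Chat=\M$.

\section{Linear codes}\label{sec:codes}
From now on the patterns are independent uniform samples from a linear code $\C\subseteq\F^n$ of dimension $k\ge Rn$, with $R>0$ fixed. An LDPC code with $m$ bits per check and $\Delta_{\mathrm B}<m$ checks per bit always qualifies, with $R=1-\Delta_{\mathrm B}/m$. In particular, so do the random codes of \cite{LK}.

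It helps to read the training data by columns. Give bit $i$ the \emph{label}
\begin{equation}
v_i:=(b_i^2+b_i^1,\ldots,b_i^P+b_i^1)\in G:=\F^{P-1},\qquad N:=|G|=2^{P-1},
\end{equation}
and put $v_I:=\sum_{i\in I}v_i$. A check survives exactly when $v_I=0$. The memorized code becomes
\begin{equation}\label{eq:M}
\M=\bigl\{\bigl(\ell(v_i)+(m-1)c\bigr)_{i=1}^n:\ \ell:G\to\F\text{ linear},\ c\in\F\bigr\}.
\end{equation}
If $|J|=m-1$, the symmetric difference of $J$ and $\{i\}$ is a check. Hence every $x\in\Chat$ obeys the following rule:
\begin{equation}\label{eq:rule}
|J|=m-1\ \text{ and }\ v_i=v_J\qquad\Longrightarrow\qquad x_i=x_J .
\end{equation}

\section{Memorizing random codewords}
This section describes the argument informally. Complete proofs are in Appendices \ref{app:tools} and \ref{app:learning}.

Some $k$ of the labels are independent and uniform in $G$. About $N^{1/r}$ such labels are needed before $r$ of them add up to a prescribed target. We reveal the labels in three batches.

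The first batch has size $s$, slightly above $N^{1/(m-1)}$, so its $(m-1)$-fold sums fill $G$. By \eqref{eq:rule}, a learned word is then determined by its $s$ values on this batch. It has the form $x_i=g(v_i)$, where $g$ belongs to a list of at most $2^s$ functions on $G$.

The second batch tests the list. A function that is far from affine has a constant chance of violating a surviving check in each block of about $N^{1/m}$ bits. All such functions are eliminated if the number of blocks is much larger than $s$:
\begin{equation}
\frac{n}{N^{1/m}}\gg N^{1/(m-1)},\qquad\text{that is,}\qquad P\lesssim\frac{m(m-1)}{2m-1}\log_2 n .
\end{equation}
This is exactly the range obtained in \cite{LK}.

The remaining functions are affine outside one small subset of $G$. The third batch writes every label as a sum of $m-1$ labels that avoid this subset. A last use of \eqref{eq:rule} gives $x\in\M$ (Theorem \ref{thm:main}).

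Only the second step is wasteful, since it ignores checks that straddle blocks. Once it is improved, the sole requirement is $N^{1/(m-1)}\ll n$, and memorization persists up to
\begin{equation}
P_*=(m-1)\log_2 n
\end{equation}
(Theorem \ref{thm:sharp}). Just beyond $P_*$ only $\mathrm o(n)$ false checks survive (Proposition \ref{prop:general}). So $\widehat k$ jumps from $\mathrm O(\log n)$ to $k-\mathrm o(n)$ at $P=(1+\mathrm o(1))P_*$.

\section{Outlook}
The memorization phase depends on the code only through its dimension. Sparsity of the true checks matters for generalization, and expansion is not needed to count ground states on either side of the transition. It would be interesting to find the width of the critical window around $P_*$. Another question is whether a similar argument applies at fixed $a<1$, where the learned energy can be frustrated and its ground states need not form an affine space.

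\appendix

\section{Random sums and linearity}\label{app:tools}

\subsection{Basic definitions}
An event holds \emph{with overwhelming probability} if it fails with probability at most $\exp(-n^\gamma)$ for all large $n$. Here $\gamma>0$, like all implied constants, depends only on $m$, $R$ and $\epsilon$.

By Gaussian elimination, there are $k$ coordinates on which $\C$ projects bijectively onto $\F^k$. Call them the \emph{free bits}; such coordinates are also used in \cite{LK}. The differences $b^\mu+b^1$, $\mu\ge2$, are independent and uniform in $\C$, so the labels of the free bits are independent and uniform in $G$. Two distinct nonzero vectors over $\F$ are linearly independent. Consequently,
\begin{equation}\label{eq:pairwise}
(v_I,v_J)\text{ is uniform on }G^2\text{ for distinct nonempty sets }I,J\text{ of free bits.}
\end{equation}

A function $g:G\to\F$ is \emph{affine} if it is a linear function plus a constant. For any $g$, let $\rej(g)$ be the fraction of tuples $(u_1,\ldots,u_m)\in G^m$ with sum zero for which $g(u_1)+\cdots+g(u_m)=1$.

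\subsection{Useful properties}
We need one probabilistic estimate and one deterministic fact.

\begin{prop}\label{prop:hit}
Fix $r\ge1$ and $u\in G$. Let $B$ consist of at least a fraction $\delta>0$ of the tuples in $G^r$ with sum $u$, and let $S$ be a set of free bits. The probability that no $i_1<\cdots<i_r$ in $S$ have $(v_{i_1},\ldots,v_{i_r})\in B$ is at most
\begin{equation}
\exp\left(-\frac{\delta^2}{2}\left\lfloor\frac{|S|}{L_r}\right\rfloor\right),\qquad L_r:=\lceil rN^{1/r}\rceil .
\end{equation}
\end{prop}
\begin{proof}
In a block of $L_r$ free bits, let $X$ count the $r$-sets whose labels sum to $u$, and let $Y\le X$ count those whose tuple of labels lies in $B$. Then $\lambda:=\E X=\binom{L_r}{r}/N\ge1$ and $\E Y\ge\delta\lambda$. By \eqref{eq:pairwise}, $\E Y^2\le\E X^2\le\lambda+\lambda^2\le2\lambda^2$. Cauchy--Schwarz gives $\mathbb P(Y>0)\ge(\E Y)^2/\E Y^2\ge\delta^2/2$. Disjoint blocks are independent.
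\end{proof}

\begin{cor}\label{cor:cover}
Fix $A\subseteq G$ with $|A|\ge(1-\frac1{2m})N$, and a set $S$ of free bits. Except with probability at most $N\exp(-\frac18\lfloor|S|/L_{m-1}\rfloor)$, every $u\in G$ equals $v_J$ for some $(m-1)$-set $J\subseteq S$ whose labels all lie in $A$.
\end{cor}
\begin{proof}
Since $m-1\ge2$, each entry of a random $(m-1)$-tuple with sum $u$ is uniform in $G$. So at least half of these tuples lie in $A^{m-1}$. Apply Proposition \ref{prop:hit} and sum over $u$.
\end{proof}

The next statement combines the Fourier analysis of the linearity test \cite{BLR,BCHKS} with the averaging argument behind the Plotkin bound.

\begin{prop}\label{prop:blr}
Let $\cF$ be a vector space of functions $G\to\F$, all with $\rej(g)\le\eta<\frac16$. There is a set $A\subseteq G$ with $|A|\ge(1-2\eta)N$ on which every $g\in\cF$ agrees with an affine function.
\end{prop}
\begin{proof}
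Let $f=(-1)^g$ and $\widehat f(w)=\E_u f(u)(-1)^{w\cdot u}$. Averaging over tuples with sum zero, and using $m\ge3$ and $\sum_w\widehat f(w)^2=1$,
\begin{equation}
1-2\eta\le\E\bigl[f(u_1)\cdots f(u_m)\bigr]=\sum_{w\in G}\widehat f(w)^m\le\max_w|\widehat f(w)| .
\end{equation}
So $g$ differs from some affine function $\bar g$ on at most $\eta N$ points. For $g,h\in\cF$, the affine function $\bar g+\bar h+\overline{g+h}$ is nonzero on at most $3\eta N<N/2$ points, and therefore vanishes. Thus the error $g+\bar g$ depends linearly on $g$.

Let $A$ be the set where all the errors vanish. At each point outside $A$, the error of a uniformly random $g\in\cF$ equals $1$ with probability $\frac12$. Hence $\frac12|G\setminus A|\le\eta N$.
\end{proof}

\section{Learning linear codes}\label{app:learning}

\subsection{When is the code recovered?}
For completeness we begin with the easy half of the transition, argued as in \cite{LK}.

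\begin{prop}\label{prop:general}
Suppose $\C$ is defined by parity-checks of weight $m$. In the limit $a\to1$, we have $\Chat\subseteq\C$ and $\E[k-\widehat k]\le n^m2^{1-P}$. For any $0<a<1$, the ground states of $\widehat E$ are exactly the codewords, except with probability at most $2n^m\mathrm e^{-Pa^2/2}$.
\end{prop}
\begin{proof}
A check that holds on all of $\C$ has $T=1$. There are at most $n^m$ other checks, and for each of them the parities $b^\mu_I$ are independent fair bits. As $a\to1$, such a check survives with probability $2^{1-P}$, and it lowers the dimension by at most one. At threshold $a$, its coupling is nonzero with probability at most $2\mathrm e^{-Pa^2/2}$, by Hoeffding's inequality.
\end{proof}

By Markov's inequality, with probability tending to one, the $a\to1$ learner has $\widehat k=k-\mathrm o(n)$ once $P\ge(m-1+\epsilon)\log_2n$, and $\Chat=\C$ once $P\ge(m+\epsilon)\log_2n$.

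\subsection{Dynamics of learning: memorization}
We now prove Theorem B.5 of \cite{LK}, for an arbitrary code of positive rate.

\begin{thm}\label{thm:main}
Fix $m\ge3$ and $R,\epsilon>0$. Train the $a\to1$ DenseAM on $P\ge1$ independent uniform codewords of a linear code $\C\subseteq\F^n$ of dimension $k\ge Rn$, where
\begin{equation}
P<\left(\frac{m(m-1)}{2m-1}-\epsilon\right)\log_2n .
\end{equation}
Then, with overwhelming probability, $\Chat=\M$ and
\begin{equation}\label{eq:rank}
\widehat k=\begin{cases}P-1& m\text{ odd},\\ P& m\text{ even}.\end{cases}
\end{equation}
\end{thm}
\begin{proof}
Put $\alpha:=\frac{m(m-1)}{2m-1}-\epsilon$, so that $N\le n^\alpha$. Since $\frac{\alpha}{m-1}+\frac\alpha m<1$, we can fix $\theta$ with
\begin{equation}\label{eq:theta}
\frac{\alpha}{m-1}<\theta<1-\frac{\alpha}{m}.
\end{equation}
Choose disjoint sets of free bits with $|S_1|=s:=\lceil n^\theta\rceil$ and $|S_2|=|S_3|=\lfloor k/3\rfloor$. We reveal their labels in this order, conditioning each time on those already revealed.

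\medskip\noindent\emph{Step 1: a short list.}
Apply Corollary \ref{cor:cover} to $S_1$, with $A=G$. Since $\theta>\alpha/(m-1)$, with overwhelming probability each $u\in G$ equals $v_{J(u)}$ for some $(m-1)$-set $J(u)\subseteq S_1$. Fix these sets. The functions
\begin{equation}
u\mapsto y_{J(u)},\qquad y\in\F^{S_1},
\end{equation}
form a vector space $\cF$ of dimension at most $s$, which depends only on the labels in $S_1$. Given $x\in\Chat$, let $g_x\in\cF$ be the function $u\mapsto x_{J(u)}$. By \eqref{eq:rule},
\begin{equation}\label{eq:lift}
x_i=g_x(v_i)\qquad\text{for every bit }i .
\end{equation}

\medskip\noindent\emph{Step 2: testing the list.}
For a set $S$ of bits, define the subspace
\begin{equation}
\cF(S):=\Bigl\{g\in\cF:\ \sum_{i\in I}g(v_i)=0\text{ for every $m$-set $I\subseteq S$ with }v_I=0\Bigr\}.
\end{equation}
By \eqref{eq:lift}, $g_x\in\cF(S_2)$ for all $x\in\Chat$. Now fix $g\in\cF$ with $\rej(g)>\frac1{4m}$, and apply Proposition \ref{prop:hit} to the tuples counted by $\rej(g)$. It shows that $g\in\cF(S_2)$ with probability at most $\exp(-\Omega(n^{1-\alpha/m}))$. There are at most $2^s$ choices of $g$, and $s=\mathrm o(n^{1-\alpha/m})$. So, with overwhelming probability,
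\begin{equation}\label{eq:tested}
\rej(g)\le\frac1{4m}\qquad\text{for all }g\in\cF(S_2).
\end{equation}

\medskip\noindent\emph{Step 3: removing the exceptions.}
Proposition \ref{prop:blr} gives a set $A$ with $|A|\ge(1-\frac1{2m})N$ on which every $g\in\cF(S_2)$ agrees with an affine function. This set depends only on the labels in $S_1\cup S_2$, so Corollary \ref{cor:cover} applies to $A$ and $S_3$. With overwhelming probability, every element of $G$ is a sum of $m-1$ labels from $S_3$ that lie in $A$.

Take any $x\in\Chat$, and write $g_x=\ell+c$ on $A$, with $\ell$ linear and $c\in\F$. For any bit $i$, free or not, choose an $(m-1)$-set $J\subseteq S_3$ with labels in $A$ and $v_J=v_i$. By \eqref{eq:rule} and \eqref{eq:lift},
\begin{equation}
x_i=\sum_{j\in J}x_j=\sum_{j\in J}\bigl(\ell(v_j)+c\bigr)=\ell(v_i)+(m-1)c .
\end{equation}
Comparing with \eqref{eq:M}, we find $\Chat=\M$.

Finally, each nonempty sum of the $P-1$ differences $b^\mu+b^1$ is uniform in $\C$. The probability that any such sum equals $0$ or $\mathbf 1$ is at most $2^{P-k}$. Otherwise the generators of $\M$ are independent, which gives \eqref{eq:rank}.
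\end{proof}

The failure probability is summable over $P$ and $n$. So, almost surely for all large $n$, the conclusion holds for every $P$ in the range simultaneously.

The theorem also holds if the learner keeps only checks of weight exactly $m$, so that \eqref{eq:rule} is available only for $i\notin J$. Indeed, \eqref{eq:lift} is used only for bits outside $S_1$. In Step 3, apply Corollary \ref{cor:cover} to each half of $S_3$, and take $J$ from a half that avoids $i$.

\subsection{Dynamics of learning: the sharp transition}
The proof of Theorem \ref{thm:main} is complete. We now go further and prove the conjecture made in Section 4 of \cite{LK}.

\begin{thm}\label{thm:sharp}
The conclusion of Theorem \ref{thm:main} holds whenever $P<(m-1-\epsilon)\log_2n$.
\end{thm}
\begin{proof}
Put $\alpha:=m-1-\epsilon$ and fix $\frac{\alpha}{m-1}<\theta<1$. The upper bound in \eqref{eq:theta} was needed only for \eqref{eq:tested}, so it suffices to prove \eqref{eq:tested} again. Condition on the labels in $S_1$, which fixes $\cF$. We use a leave-one-out dimension count, in the spirit of arguments from learning theory \cite{HLW} and random topology \cite{HKP}.

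\begin{lem}\label{lem:dim}
Let $S$ be a set of $t\ge s$ free bits outside $S_1$, with $\binom tm\ge tN$. Then
\begin{equation}
\E\max_{g\in\cF(S)}\rej(g)\le(1+m^2)\sqrt{s/t}.
\end{equation}
\end{lem}
\begin{proof}
For an $m$-set $I\subseteq S$, let $\rho:=\E\max_{g\in\cF(S\setminus I)}\rej(g)$. By symmetry, $\rho$ does not depend on $I$. Since $\cF(S)\subseteq\cF(S\setminus I)$, it suffices to bound $\rho$.

Call $I$ \emph{essential} if $v_I=0$ and some witness $g\in\cF(S\setminus I)$ has $\sum_{i\in I}g(v_i)=1$. The space $\cF(S\setminus I)$ is independent of the labels in $I$, so $I$ is essential with probability at least $\rho/N$. In a family of pairwise disjoint essential sets, each witness has sum $1$ on its own set and sum $0$ on the others. The witnesses are therefore linearly independent, and the family has at most $s$ members.

Let $\lambda:=\sqrt{st}\le t$, and mark each $m$-set independently with probability $\lambda N/\binom tm\le1$. The expected number of marked essential sets is at least $\rho\lambda$. Each $m$-set meets at most a fraction $m^2/t$ of all $m$-sets. So, by \eqref{eq:pairwise}, the expected number of intersecting pairs of marked sets $I\ne J$ with $v_I=v_J=0$ is at most $m^2\lambda^2/t$. Deleting one set from each such pair leaves the remaining marked essential sets pairwise disjoint. Hence $\rho\lambda-m^2\lambda^2/t\le s$, which is the claim.
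\end{proof}

Take $t:=(8m(1+m^2))^2s$. Then $\binom tm/t=\Theta(n^{\theta(m-1)})$, which exceeds $N$ for large $n$. By Lemma \ref{lem:dim} and Markov's inequality, a block $S\subseteq S_2$ of size $t$ has $\max_{g\in\cF(S)}\rej(g)\le\frac1{4m}$ with probability at least $\frac12$. One such block implies \eqref{eq:tested}, because $\cF(S_2)\subseteq\cF(S)$. The set $S_2$ contains $\Omega(n^{1-\theta})$ disjoint blocks, and their labels are independent. So \eqref{eq:tested} holds with overwhelming probability.
\end{proof}

By Proposition \ref{prop:general}, the constant $m-1$ cannot be increased.

\end{document}
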